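# How Many Policies Can a Common Dataset Support? A Cubic Law for Sample Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Camara's (2021) statistical approach to mechanism design, a policymaker and an agent learn from the same $n$ observations. The agent's regret bound loosens as the policymaker gives up *sample privacy*. Camara's convergence results hold the number $m$ of policies fixed. I determine how far they extend when $m$ grows. I keep his regret bound and impose uniform versions of his regularity assumptions, with first-best rate $n^{-\gamma}$ for some $\gamma\in(0,1/2]$. For all large $m\ge\sqrt n$, the minimax loss in the hardest game is of order
$$\min\left\{1,\ \left(\frac{\ln^3 m}{n(\ln\ln m)^2}\right)^{\gamma}\right\}.$$
In this range, convergence can be guaranteed if and only if $\ln m=o(n^{1/3}\ln^{2/3}n)$.

No least favorable prior can establish this, because a policymaker with any given prior converges on average once $\ln m=o(\sqrt n)$. My proof combines a fixed point theorem with a volume argument. It also shows that the cubic sample complexity of proper learning under pure perfect generalization is optimal, for a constant privacy parameter, up to a factor of order $(\ln\ln m)^2$.

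**Contents.** 1 Introduction · 2 Model · 3 Behavioral Assumptions · 4 Limits of Strategic Regularization · 5 Illustrative Example · 6 Related Literature · 7 Conclusion · References · A Omitted Proofs

## 1 Introduction

Policy spaces in economics tend to be large. A wage schedule assigns a payment to every outcome, and a formulary makes a decision about every drug. Even after discretization, the number of candidates is exponential in the size of the problem. A theory of data-driven policy should say how many candidates a given dataset can support.

Camara (2021) develops such a theory for a policymaker and an agent who share a dataset. A policy that reacts to sampling noise can steer the agent toward the comparisons on which the data mislead her. The policymaker therefore pays for sensitivity to the sample, as measured by sample privacy. Suppose that a policymaker who knows the distribution approaches the common knowledge payoff at rate $n^{-\gamma}$. Camara shows that one who must learn it can approach that payoff at nearly the rate $n^{-\gamma/(1+2\gamma)}$. He suggests reading his finite policy space as a discretization, but his error bound is uninformative once it has $m\ge\sqrt n$ elements.

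In this paper, I find the best guarantee available to any strategy in that range.

**Model.** I retain Camara's game and his bound on the agent's regret. I require his regularity conditions to hold with constants that do not depend on $m$. The policymaker may use any statistical decision rule. At each distribution, he may claim whichever valid privacy parameters suit him best.

**Limits of Strategic Regularization.** Theorem 1 says that, for large $m\ge\sqrt n$, the hardest game behaves as if the sample size were $n(\ln\ln m)^2/\ln^3m$. With a separate dataset of his own, the policymaker would need only $n\gg\ln m$. With a common dataset, he needs roughly $n\gg\ln^3m$.

The main work is the lower bound, theorem 2. Sample privacy is a one-sided condition, and the policymaker can afford weak versions of it. Its likelihood ratio may be polynomial in $n$, and its failure probability may vanish arbitrarily slowly. The lower bound covers all of these choices.

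Theorem 3 locates the source of the cost. The required sample size falls to $\ln^2m$, up to a factor of $\ln\ln m$, if the policymaker has a prior. The same happens if sample privacy is discarded and the agent is only assumed to meet her regret bound at each fixed policy.

**Illustrative Example.** In Camara's drug approval example, a regulator who knows the distribution can simplify the doctor's problem by approving one drug out of $m$. I show that this advice can backfire when the list comes from the common data. Let $m\to\infty$ with $\ln m=o(n)$. Under Camara's regret bound, every rule that approves $m^{o(1)}$ drugs has a worst-case loss that exceeds the loss from approving all drugs by an unbounded factor.

**Related Literature.** Cummings et al. (2016) gave a cubic upper bound for a closely related stability notion. The strongest lower bounds I know for selection among $m$ alternatives are quadratic (Bun et al. 2023; Feldman et al. 2026). Section 6 gives details and credits the techniques I borrow.

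**Organization.** Sections 2 and 3 set up the problem. Section 4 proves the main results, and section 5 applies them. Section 6 reviews earlier work and section 7 concludes. Appendix A contains the remaining proofs.

## 2 Model

A policymaker commits to a policy $p\in[m]=\{1,\dots,m\}$. An agent observes it and chooses a response $r$. A state $s$ is then drawn from a distribution $\pi$. The utilities $u^P(p,r,s)$ and $u^A(p,r,s)$ lie in $[0,1]$, and $u^i(p,r,\pi)$ denotes expected utility. Throughout, I write
$$k=\ln m.$$
I assume that extrema over responses are attained and that the quantities I integrate are measurable. The games in my lower bounds are finite.

The regret of a response is
$$\mathrm{Reg}(p,r,\pi)=\max_{r'}u^A(p,r',\pi)-u^A(p,r,\pi).$$
Let $\mathrm{WC}(p,B,\pi)$ be the policymaker's lowest expected utility over mixed responses with expected regret at most $B$. The common knowledge benchmark is $\mathrm{CK}(\pi)=\max_p\mathrm{WC}(p,0,\pi)$.

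Both players observe an i.i.d. sample $S=(S_1,\dots,S_n)$ from $\pi$, with empirical distribution $\hat\pi$. A strategy $\sigma$ chooses policy $p$ with probability $\sigma(p\mid S)$. The realized policy is $P$. An *environment* consists of a game and a set $\Pi$ of distributions that is known to contain $\pi$.

## 3 Behavioral Assumptions

The two ingredients of the agent's regret bound come from Camara (2021).

### 3.1 Rademacher Complexity

Let $\varsigma_1,\varsigma_2,\dots$ be independent uniform signs. At sample size $j$, the agent's Rademacher complexity is
$$\mathcal{RC}^A_j(p,\pi)=\mathrm E\left[\max_r\frac1j\sum_{i=1}^j\varsigma_i\,u^A(p,r,S_i)\right].$$
The policymaker's complexity $\mathcal{RC}^P_j(\pi)$ uses $u^P$ and maximizes over pairs $(p,r)$. A policymaker who knows $\pi$ obtains the strategically-regularized benchmark
$$\mathrm{SR}_j(\pi)=\max_p\mathrm{WC}\big(p,\,4\mathcal{RC}^A_j(p,\pi),\,\pi\big).$$

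Fix $\gamma\in(0,1/2]$ and $K\ge6$ for the rest of the paper.

**Definition 1.** *An environment is* regular *if, for all $\pi\in\Pi$, all $p$ and all $j\ge1$,*
$$\frac1{K\sqrt j}\le\mathcal{RC}^A_j(p,\pi)\le\frac K{\sqrt j},\qquad \mathcal{RC}^P_j(\pi)\le\frac K{\sqrt j},\qquad \mathrm{CK}(\pi)-\mathrm{SR}_j(\pi)\le Kj^{-\gamma}.$$

These are uniform versions of Camara's assumption 3 (without its logarithm), his assumption 4, and the lower bound that he derives from his assumption 5.

### 3.2 Sample Privacy

**Definition 2.** *A strategy $\sigma$ is* $(\epsilon,\delta)$-private at $\pi$ *if some event $U$ has $\Pr_\pi[S\in U]\ge1-\delta$ and*
$$\sigma(p\mid S')\le e^\epsilon\Pr\nolimits_\pi[P=p,\ S\in U]\qquad\text{for all }p\text{ and all }S'\in U.$$

Camara assumes that the agent's regret, conditional on $P=p$, is then at most
$$B(p)=4e^\epsilon\,\mathcal{RC}^A_n(p,\pi)+\delta\,\Delta^A(p),\tag{1}$$
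where $\Delta^A(p)\le1$ is the range of her utility under $p$. Accordingly, define
$$\mathrm{Val}(\sigma,\pi)=\sup_{(\epsilon,\delta)}\mathrm E_\pi\big[\mathrm{WC}(P,B(P),\pi)\big],\qquad \mathrm{Loss}(\sigma,\pi)=\mathrm{CK}(\pi)-\mathrm{Val}(\sigma,\pi).$$
The supremum runs over all parameters for which $\sigma$ is private at $\pi$. My object of study is
$$\mathcal L(n,m)=\sup_{\text{environments}}\ \inf_\sigma\ \sup_{\pi\in\Pi}\ \mathrm{Loss}(\sigma,\pi),$$
where the first supremum is over regular environments with $m$ policies.

## 4 Limits of Strategic Regularization

Below, $c>0$ denotes universal constants and $C$ denotes constants that depend only on $K$. I set $m_0=\exp(10^9)$. The results concern orders of growth, and I have not optimized any constants.

**Theorem 1.** *Let $m\ge m_0$ and $N=n(\ln\ln m)^2/\ln^3m$. Then, for every $n\ge1$,*
$$\mathcal L(n,m)\ge c\min\{1,N^{-\gamma}\}.$$
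*If $m\ge\sqrt n$, then also $\mathcal L(n,m)\le C\min\{1,N^{-\gamma}\}$.*

Solving for $m$ gives the largest policy spaces to which Camara's conclusions can be extended.

**Corollary 1.** *Let $m_n\ge\sqrt n$. Then $\mathcal L(n,m_n)\to0$ if and only if $\ln m_n=o(n^{1/3}\ln^{2/3}n)$. Moreover, $\mathcal L(n,m_n)=O(n^{-\gamma/(1+2\gamma)})$ if and only if $\ln m_n=O(n^{2\gamma/(3+6\gamma)}\ln^{2/3}n)$.*

For $\gamma=1/2$, the rate $n^{-1/4}$ therefore survives until $\ln m$ is about $n^{1/6}$.

### 4.1 Estimation

I start with the upper bound. Like Camara, I use the exponential mechanism of McSherry and Talwar (2007). I apply it to a Lagrangian score. For an integer $j\ge1$, let $\lambda=K^2j^{1/2-\gamma}\ge1$ and
$$L(p,\pi)=\min_r\big\{u^P(p,r,\pi)+\lambda\,\mathrm{Reg}(p,r,\pi)\big\}\in[0,1].$$

**Lemma 1.** *In a regular environment, every $\pi\in\Pi$ satisfies:*

1. *$\mathrm{WC}(p,B,\pi)\ge L(p,\pi)-\lambda B$ for all $p$ and all $B\ge0$.*
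2. *$\max_pL(p,\pi)\ge\mathrm{CK}(\pi)-Kj^{-\gamma}$.*
3. *$\Pr_\pi\big[\,|L(p,\hat\pi)-L(p,\pi)|>3\lambda(2K+y)/\sqrt n\,\big]\le4e^{-2y^2}$ for all $p$ and all $y\ge0$.*

The loss never exceeds one, so assume $N\ge1$. Set
$$j=\lceil N\rceil,\qquad D=\frac{3\lambda(2K+\sqrt{2k})}{\sqrt n},\qquad\beta=\frac{\ln k}{4D},\qquad\sigma(p\mid S)\propto e^{\beta L(p,\hat\pi)}.$$
Let $U$ be the event that every empirical score is within $D$ of its true value. By lemma 1 and a union bound, $U$ has probability greater than $1-1/m$.

For two samples in $U$, the probabilities of any policy differ by a factor of at most $e^{4\beta D}=k$. Averaging over one of them shows that $\sigma$ is $(\ln 2k,1/m)$-private. Since $m\ge\sqrt n$, the bound (1) is at most $9Kk/\sqrt n$.

Exponential weights attain an expected score within $k/\beta$ of the maximum, because their entropy is at most $k$. Hence lemma 1 gives
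$$\mathrm{Loss}(\sigma,\pi)\le Kj^{-\gamma}+2D+\frac{4Dk}{\ln k}+\frac1m+\frac{9\lambda Kk}{\sqrt n}\le Kj^{-\gamma}+\frac{C\lambda}{\sqrt N}\le CN^{-\gamma}.$$
This proves the upper bound in theorem 1.

For comparison, suppose the policymaker had $n$ observations independent of the agent's. He could maximize the empirical score at no cost in privacy. Lemma 1 with $j=\lceil n/k\rceil$ would bound his loss by $C(k/n)^\gamma$.

### 4.2 Selection

The lower bound rests on a statistical problem. Let $\Phi$ be the standard normal distribution function. For $\theta\in\mathbb R^m$, let $\pi_\theta$ be the distribution on $\{0,1\}^m$ with independent coordinates and means $\Phi(\theta_p/\sqrt n)$. Define
$$\Theta_H=\big\{\theta:\ \|\theta\|_\infty\le16H,\ \max_p\theta_p\ge H\big\}.$$
Given $\theta\in\Theta_H$, the task is to select any $p$ with $\theta_p>0$.

I use only one consequence of sample privacy. The *envelope* of a strategy on an event $U$ is
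$$\mathrm{Env}(U)=\sum_p\max_{S\in U}\sigma(p\mid S),$$
with $\mathrm{Env}(\emptyset)=0$. Summing definition 2 over $p$ shows that its event satisfies $\mathrm{Env}(U)\le e^\epsilon$.

**Theorem 2.** *Let $m\ge16$, $n\ge1$ and $\ln m\le t\le m^{10^{-7}}$. Set*
$$H=10^{-4}\,\frac{\ln^{3/2}m}{\ln t}.$$
*For every strategy $\sigma$, there is a $\theta\in\Theta_H$ such that every event $U$ with $\mathrm{Env}(U)\le t$ satisfies*
$$\Pr\nolimits_{\pi_\theta}[S\in U,\ \theta_P>0]<1/t.$$

To prove this, write $\ell=\ln t$. The hypotheses imply $\ell\ge1$, $t\ge k$ and $k\ge10^7\ell$. There are finitely many events. For each $\theta$, let $U_\theta$ maximize the displayed probability among those with envelope at most $t$, breaking ties in a fixed order. Suppose, for a contradiction, that this maximum is at least $1/t$ throughout $\Theta_H$.

I smooth the problem around a center $a\in\mathbb R^m$. Let $G$ be a standard Gaussian vector, and set
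$$\theta=a+wG,\qquad w=\sqrt{k/(200\ell)}.\tag{2}$$
Draw $S$ from $\pi_\theta$ and then $P$ from $\sigma$. Define
$$V_p(a)=\Pr[S\in U_\theta,\ \theta_P>0,\ P=p],\qquad v(a)=\sum_pV_p(a).$$
The map $V$ is smooth, since it is a Gaussian convolution of a bounded measurable function. I measure its Jacobian $\nabla V$ by the nuclear norm $\|\cdot\|_*$, the sum of the singular values.

The first step shows that an accurate strategy must, at some center, be both dispersed over many policies and highly sensitive. This step does not use privacy.

**Lemma 2.** *Let $k\ge10^7$, $H>0$ and $A=\{a:\|a\|_\infty\le15H,\ \max_pa_p\ge2H\}$. Let $V:\mathbb R^m\to\mathbb R^m_+$ be continuously differentiable, with $v=\sum_pV_p\le1$. Suppose that*

1. *$V_p(a)\le m^{-4}$ whenever $a_p\le-H$, and*
2. *$v(a)\ge m^{-1/4}$ whenever $a\in A$.*

*Then some $a\in A$ satisfies*
$$\max_pV_p(a)\le\frac{34}{\sqrt m}\qquad\text{and}\qquad\|\nabla V(a)\|_*\ge\frac{k}{16H}\,v(a).$$

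Think of an adversary who starts from random qualities and lowers each policy in proportion to its chance of being selected. Brouwer's theorem gives a consistent outcome, at which selection must be dispersed. Under an exponential prior, lowering qualities moves probability toward more likely points. The outcomes can fit there only if they are compressed into a small volume, and compression requires a large Jacobian.

The second step shows that privacy rules out this combination.

**Lemma 3.** *For the map $V$ defined above, suppose $\max_pV_p(a)\le34/\sqrt m$ and $v(a)\ge1/(2t)$. Then*
$$\|\nabla V(a)\|_*\le\frac{500\,\ell}{\sqrt k}\,v(a).$$

Intuitively, when many policies are in contention, a typical sample overstates some of them by about $\sqrt k$ standard errors. The envelope must cover those policies too. Their probabilities can therefore respond only slowly to the data.

It remains to combine the lemmas. Since $H^2/(2w^2)=10^{-6}k^2/\ell\ge10k$, we have $\Pr[wG_p>H]\le m^{-10}$. This gives the first condition of lemma 2. If $a\in A$, then $\theta\in\Theta_H$ with probability at least $1-2m^{-9}$. Hence $v(a)\ge1/(2t)\ge m^{-1/4}$, which is the second condition. At the point supplied by lemma 2, lemma 3 yields
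$$\frac{625\,\ell}{\sqrt k}=\frac k{16H}\le\frac{500\,\ell}{\sqrt k}.$$
This contradiction completes the proof of theorem 2.

The theorem also applies outside Camara's model. Cummings et al. (2016) call a rule $(\delta,\epsilon,0)$-*perfectly generalizing* if every $\pi$ has a reference distribution $Q$ with the following property. With probability at least $1-\delta$, we have $e^{-\epsilon}Q\le\sigma(\cdot\mid S)\le e^\epsilon Q$.

**Corollary 2.** *Let $m\ge m_0$, $0\le\epsilon\le10^{-7}\ln m$ and $0<\zeta<1/3$. Suppose a $(1/4,\epsilon,0)$-perfectly generalizing rule selects a coordinate whose mean is within $\zeta$ of the largest, with probability at least $1/2$, under every product distribution on $\{0,1\}^m$. Then*
$$n\ge\frac{c\,\ln^3m}{\zeta^2\max\{\epsilon,\ln\ln m\}^2}.$$

*Proof.* Take $t=\max\{e^\epsilon,k\}$. The event in the definition has envelope at most $t$. With probability at least $1/4$, it occurs and the selection is accurate. If $\Phi(H/\sqrt n)-1/2>\zeta$, accuracy on $\Theta_H$ implies $\theta_P>0$, contrary to theorem 2. By concavity, $\Phi(x)-1/2\ge\min\{1,x\}/3$ for $x\ge0$. Therefore $H/\sqrt n\le3\zeta$. □

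### 4.3 Rate of Convergence

I now embed selection in a game. There are $m$ vaccines, and the policymaker offers one of them. The agent receives $s_p\in\{0,1\}$ if she accepts vaccine $p$, and $1/2$ if she declines. For a given $H$, let $\Pi=\{\pi_\theta:\theta\in\Theta_H\}$ and
$$\alpha=\Phi(H/\sqrt n)-\tfrac12,\qquad d(\theta)=\max_p\Phi(\theta_p/\sqrt n)-\tfrac12.$$
The policymaker receives $\alpha^{2\gamma}$ if the agent accepts and zero otherwise. Thus $\mathrm{CK}=\alpha^{2\gamma}$ and $\Delta^A(p)=1$. Declining has regret at most $d(\theta)$.

**Lemma 4.** *Let $0<H\le k^2/10$. The vaccine environment is regular, and for every $\theta\in\Theta_H$:*

1. *$1/\sqrt{2j}\le4\mathcal{RC}^A_j(p,\pi_\theta)\le1/\sqrt j$ for all $p$ and $j$. In fact, this holds for every distribution.*
2. *$\frac13\min\{1,H/\sqrt n\}\le\alpha\le d(\theta)\le\min\{1/2,\ 7H/\sqrt n\}$.*
3. *If $e^\epsilon/\sqrt{2n}+\delta<d(\theta)$, then $e^\epsilon\le k^2$ and $\delta<d(\theta)$.*

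Fix any strategy. Apply theorem 2 with $t=k^2$, which is allowed because $m\ge m_0$. Use the resulting $H$ and $\theta$, and consider any privacy parameters that are valid at $\pi_\theta$.

If $e^\epsilon/\sqrt{2n}+\delta\ge d(\theta)$, then (1) permits the agent to decline every vaccine. Otherwise, lemma 4 shows that the privacy event has envelope at most $t$ and fails with probability below $d(\theta)$. Theorem 2 then gives $\Pr[\theta_P>0]\le d(\theta)+k^{-2}$. When $\theta_P\le0$, declining is optimal. In both cases,
$$\mathrm{Val}(\sigma,\pi_\theta)\le\alpha^{2\gamma}\big(d(\theta)+k^{-2}\big)\le\tfrac34\alpha^{2\gamma}.\tag{3}$$
Finally, $H/\sqrt n=5\cdot10^{-5}N^{-1/2}$, so $\alpha\ge10^{-5}\min\{1,N^{-1/2}\}$. The loss is at least $\alpha^{2\gamma}/4$. This completes the proof of theorem 1.

In relative terms, the failure can be nearly total. Suppose $n\ge k^3$. A policymaker who knows $\theta$ guarantees acceptance with probability at least $1-3/H$, which tends to one as $m$ grows. By (3), no strategy guarantees a probability above $1/\ln k$ throughout $\Theta_H$.

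### 4.4 Two Relaxations

There are two natural ways to make the policymaker's problem easier.

1. *A prior.* Let $\mathcal L^{\mathrm{prior}}(n,m)$ be the supremum, over regular environments and priors $\nu$ on $\Pi$, of $\inf_\sigma\int\mathrm{Loss}(\sigma,\pi)\,d\nu(\pi)$.
2. *No sample privacy.* Assume only that the agent's strategy $R(S,p)$ satisfies
$$\mathrm E_\pi\big[\mathrm{Reg}(p,R(S,p),\pi)\big]\le4\mathcal{RC}^A_n(p,\pi)\quad\text{for each fixed }p.\tag{4}$$
Define $\mathcal L^{\mathrm{fixed}}(n,m)$ like $\mathcal L(n,m)$, but let $\mathrm{Val}(\sigma,\pi)$ be the policymaker's lowest expected utility over strategies satisfying (4). As with $\mathrm{WC}$, the worst case may depend on $\pi$.

**Theorem 3.** *For $m\ge m_0$ and $n\ge1$, both $\mathcal L^{\mathrm{prior}}(n,m)$ and $\mathcal L^{\mathrm{fixed}}(n,m)$ lie between*
$$c\min\left\{1,\left(\frac{\ln^2m}{n\ln\ln m}\right)^\gamma\right\}\qquad\text{and}\qquad C\left(\frac{\ln^2m}n\right)^{\gamma/2}.$$

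These two rates do not match. They do identify the sample size needed for convergence as $\ln^2m$, up to a factor of $\ln\ln m$.

Theorem 3 explains why theorem 2 needs a fixed point. Let $\ln m$ be of order $n^{0.4}$. Every prior then admits a strategy with vanishing average loss, while the minimax loss stays bounded away from zero. The minimax theorem fails, so the hard distributions must be tailored to the strategy.

## 5 Illustrative Example

I revisit prescription drug approval, in the version without private costs (Camara 2021, example 1).

**Model.** In this section, $m$ counts drugs. A regulator approves a nonempty list of them. A doctor then prescribes a listed drug or a placebo. Both players receive $s_p\in\{0,1\}$ from drug $p$ and $1/2$ from the placebo. Loss is defined as in section 3.

**Existing Solutions.** Since interests are aligned, a list that contains the best drug loses no more than the doctor's regret bound. A regulator who knows $\pi$ can approve only that drug and lose at most $1/\sqrt n$. A regulator who approves everything ignores the sample and is $(0,0)$-private. By Massart's finite class lemma, he loses at most
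$$4\sqrt{2\ln(m+1)/n}.\tag{5}$$
This comparison suggests that the regulator should use the trial data to form a short list.

**Strategic Regularization.** The next result shows what that costs.

**Proposition 1.** *Let $m\ge m_0$, and let $J\ge1$ satisfy $Jk^2\le m^{10^{-7}}$. For every strategy that approves at most $J$ drugs, there is a product distribution $\pi$ with*
$$\mathrm{Loss}(\sigma,\pi)\ge\frac1{12}\min\left\{1,\ \frac{10^{-4}\,k^{3/2}}{\sqrt n\,\ln(Jk^2)}\right\}.$$

*Proof.* Form a selection rule by drawing a drug uniformly from the approved list. This does not increase the envelope of any event. Apply theorem 2 to this rule with $t=Jk^2$, obtaining $H$ and $\theta$. Then $\mathrm{CK}(\pi_\theta)=1/2+d(\theta)$.

Every list has Rademacher complexity at least that of a single drug. Its regret bound is therefore at least $e^\epsilon/\sqrt{2n}+\delta$. If this is at least $d(\theta)$, the doctor may always prescribe the placebo. Otherwise, lemma 4 gives $e^\epsilon\le t$ and $\delta\le1/2$. The list then contains a drug with $\theta_p>0$ with probability at most $\delta+J/t\le3/4$. All other lists are worth at most $1/2$. Either way, the loss is at least $d(\theta)/4$, and lemma 4 finishes the proof. □

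Let $m\to\infty$ with $J=m^{o(1)}$ and $\ln m=o(n)$. The ratio of this lower bound to (5) diverges. In the worst case, shortening the doctor's menu costs more than the complexity it removes.

## 6 Related Literature

This paper draws on three lines of work.

**Data-driven Mechanism Design.** The model, benchmarks and regret bound are from Camara (2021). His theorems concern a fixed game, so mine limit their extension without contradicting them. The mixing argument in lemma 1 is the one behind the robustness lemma of Camara et al. (2020). Bai et al. (2021) and Gan et al. (2023) study how to learn commitments against an approximately optimal follower. There, the follower's tolerance does not depend on how the leader uses the data.

**Stable Learning.** Sample privacy is a one-sided relative of pure perfect generalization (Cummings et al. 2016) and pure typical stability (Bassily and Freund 2016). The logarithm of my envelope is the maximal leakage of Issa et al. (2020), restricted to an event.

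Cummings et al. (2016, theorem 4.3) use the exponential mechanism to learn $m$ hypotheses to accuracy $\zeta$. At constant confidence, they need $O(\ln^3m/(\epsilon^2\zeta^2))$ observations. Section 4.1 adapts their analysis to a strategic objective. Selection is a case of proper agnostic learning, so corollary 2 shows that their exponent of three is optimal.

Bun et al. (2023) prove nearly quadratic lower bounds for replicable agnostic learning, by way of approximate perfect generalization. Feldman et al. (2026) prove an $\Omega(\ln^2m/\zeta^2)$ bound for replicable selection, using mutual information. They also use Gaussian priors with thresholded observations, as I do. Theorem 3 is a strategic counterpart of these results. Its upper bound uses exponential weights with correlated sampling, as in Hopkins et al. (2025). The step from quadratic to cubic, in theorem 2, is the main contribution here.

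**Geometric Methods.** Chase et al. (2023) and Dixon et al. (2023) use topological theorems to force a learner to spread its output over many hypotheses. Lemma 2 also forces a large Jacobian at the point of dispersion. Its combination of surjectivity, the area formula and the arithmetic-geometric mean inequality resembles the Alexandrov–Bakelman–Pucci method (see Cabré 2008). My use of hypercontractivity to limit agreement on rare outcomes follows Bogdanov and Mossel (2011).

## 7 Conclusion

Under Camara's regret bound, a common dataset of size $n$ supports a search over roughly $\exp(n^{1/3})$ policies in every regular environment. No estimator improves this exponent. A prior raises it to $1/2$, as does replacing sample privacy with a regret bound for each fixed policy.

These are worst-case statements about guarantees under particular behavioral assumptions. Structured policy spaces may support a much larger search. So may sharper assumptions about the agent, such as knowing that she uses a part of the sample that the policymaker ignores. Applications with very large policy spaces will have to rely on additional structure of some kind.

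## A Omitted Proofs

### A.1 Proof of Lemma 1

Every response satisfies $u^P(p,r,\pi)\ge L(p,\pi)-\lambda\,\mathrm{Reg}(p,r,\pi)$. Averaging over a mixed response proves the first claim.

For the second, let $p^*$ attain $\mathrm{SR}_j(\pi)$ and set $B_0=1/(K\sqrt j)$. Then $\lambda B_0=Kj^{-\gamma}$, and regularity gives
$$\mathrm{WC}(p^*,B_0,\pi)\ge\mathrm{SR}_j(\pi)\ge\mathrm{CK}(\pi)-\lambda B_0.$$
A response with regret at most $B_0$ therefore gives the policymaker at least $\mathrm{CK}(\pi)-\lambda B_0$.

Now suppose $r$ has regret $B>B_0$. Some best response $r_0$ to $p^*$ gives the policymaker at most $\mathrm{CK}(\pi)$. The mixture with weight $B_0/B$ on $r$ and the rest on $r_0$ has regret $B_0$. Hence
$$\mathrm{CK}(\pi)-\lambda B_0\le\frac{B_0}B\,u^P(p^*,r,\pi)+\Big(1-\frac{B_0}B\Big)\mathrm{CK}(\pi).$$
Rearranging gives $u^P(p^*,r,\pi)+\lambda B\ge\mathrm{CK}(\pi)$. This proves the second claim.

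For the third, consider the four variables $\sup_r\pm\big(u^i(p,r,\hat\pi)-u^i(p,r,\pi)\big)$, where $i\in\{P,A\}$. By symmetrization, each has mean at most $2K/\sqrt n$. By McDiarmid's inequality, each exceeds $(2K+y)/\sqrt n$ with probability at most $e^{-2y^2}$. If none does, the score changes by at most $(1+2\lambda)(2K+y)/\sqrt n$. Finally, $1+2\lambda\le3\lambda$. □

### A.2 Proof of Lemma 2

Define
$$b=\frac{8H}k,\qquad\Lambda=\frac{H\sqrt m}2,\qquad F(a)=a+\Lambda V(a),\qquad f(z)=b^{-m}\exp\Big(-\sum_p\frac{z_p+H}b\Big).$$
The function $f$ is defined on all of $\mathbb R^m$. On $[-H,\infty)^m$, it is a probability density with independent coordinates. Under this density,
$$\Pr[z_p\ge3H]=m^{-1/2},\qquad\Pr[z_p>15H]=m^{-2}.$$
Let $\Omega$ contain those $z\in[-H,15H]^m$ for which at least $\sqrt m/2$ coordinates are $3H$ or more. Chebyshev's inequality and a union bound give $\int_\Omega f\ge1-4/\sqrt m-1/m\ge1/2$.

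Consider the compact set
$$A'=\big\{a\in A:\ \min_pa_p\ge-H-b/m,\ \ \max_pV_p(a)\le34/\sqrt m\big\}.$$
I claim that $\Omega\subseteq F(A')$. Fix $z\in\Omega$. The continuous map $a\mapsto z-\Lambda V(a)$ sends the box $\prod_p[z_p-\Lambda,z_p]$ into itself. By Brouwer's theorem, some $a\le z$ satisfies $F(a)=z$. This point has three properties.

- If $a_p\le-H$, then $a_p\ge z_p-\Lambda m^{-4}\ge-H-b/m$. So every coordinate lies in $[-H-b/m,\,15H]$.
- Since $b/m\le H$, we have $V_p(a)=(z_p-a_p)/\Lambda\le17H/\Lambda=34/\sqrt m$.
- Some coordinate is at least $2H$. Otherwise $\Lambda v(a)=\sum_p(z_p-a_p)>H\sqrt m/2=\Lambda$, contrary to $v\le1$.

Thus $a\in A'$, as claimed.

For any $m\times m$ matrix $M$, the arithmetic-geometric mean inequality for singular values gives
$$|\det(I+M)|\le\big(\|I+M\|_*/m\big)^m\le\big(1+\|M\|_*/m\big)^m\le e^{\|M\|_*}.$$
Also, $f(F(a))=f(a)e^{-\Lambda v(a)/b}$. The area formula, which does not require $F$ to be injective, now yields
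$$\frac12\le\int_{F(A')}f\le\int_{A'}f(F(a))\,|\det\nabla F(a)|\,da\le\int_{A'}f(a)\exp\Big(\Lambda\|\nabla V(a)\|_*-\frac{\Lambda v(a)}b\Big)da.$$
The lower bound on coordinates in $A'$ implies $\int_{A'}f\le e$. Suppose that $\|\nabla V\|_*<v/(2b)$ throughout $A'$. Since $v\ge m^{-1/4}$ there, the last integral would be at most
$$\exp\big(1-km^{1/4}/32\big)<1/2.$$
So some $a\in A'$ has $\|\nabla V(a)\|_*\ge v(a)/(2b)=kv(a)/(16H)$. □

### A.3 Proof of Lemma 3

**A Gaussian representation.** Fix $a$. Let $Y_1,\dots,Y_n$ be independent standard Gaussian vectors, also independent of $G$. Generate the sample by
$$S_{ip}=\mathbf 1\{\theta_p/\sqrt n+Y_{ip}>0\}.$$
Set $Z=n^{-1/2}\sum_iY_i$ and
$$\rho=\frac w{\sqrt{1+w^2}},\qquad\kappa=\frac1{\sqrt{1+w^2}},\qquad X=\rho G+\kappa Z,\qquad\xi=\rho Z-\kappa G.$$
Then $X$ and $\xi$ are independent standard Gaussian vectors, and
$$G=\rho X-\kappa\xi,\qquad\xi=Z/\rho-X/w.\tag{6}$$
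The sample is a function of $X$ and the residuals $Y_i-Z/\sqrt n$. The residuals are independent of $(G,Z)$. Consequently, $\xi$ is independent of $(X,S)$. Note also that $Z$ is independent of $\theta$.

I need one auxiliary result. It holds for any center $a$ and any $m,t$ allowed in theorem 2.

**Lemma 5.** *In the experiment (2), let $f_p(\theta)\ge0$ and $g_p(S)\ge0$ satisfy $\sum_pf_p\le t$ and $\sum_pg_p\le1$. Suppose that, for each $p$, at least one of $f_p$ and $g_p$ is nonzero with probability at most $m^{-1/8}$. Then*
$$\sum_p\mathrm E\min\{f_p,g_p\}\le t^{-3}.$$

*Proof.* The vectors $G$ and $X$ are standard Gaussian, with correlation $\rho$ in each coordinate. Nelson's (1973) hypercontractive inequality states that
$$\mathrm E[\varphi(G)\psi(X)]\le\|\varphi\|_2\,\|\psi\|_{1+\rho^2},$$
and likewise with the two norms exchanged. Both versions extend to functions $\psi$ of $S$, by averaging over the residuals and applying Jensen's inequality.

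Apply this to $\sqrt{f_p}$ and $\sqrt{g_p}$, placing the $(1+\rho^2)$-norm on the one that is rarely nonzero. Since $w\ge1$,
$$\frac1{1+\rho^2}-\frac12=\frac1{2(1+2w^2)}\ge\frac1{6w^2}.$$
Hölder's inequality therefore gives
$$\mathrm E\min\{f_p,g_p\}\le\mathrm E\sqrt{f_pg_p}\le m^{-1/(48w^2)}\sqrt{\mathrm Ef_p\,\mathrm Eg_p}\le t^{-4}\sqrt{\mathrm Ef_p\,\mathrm Eg_p}.$$
By the Cauchy–Schwarz inequality, the sum over $p$ is at most $t^{-4}\sqrt t$. □

**Reduction to a tail bound.** The nuclear norm of $\nabla V(a)$ is the maximum of $\sum_p\langle o_p,\nabla V_p(a)\rangle$ over orthonormal bases $(o_p)$. Fix such a basis. Write $G^p=\langle o_p,G\rangle$, and define $X^p,Z^p,\xi^p$ similarly. Let $\mathcal E=\{S\in U_\theta,\ \theta_P>0\}$, so that $\Pr[\mathcal E]=v(a)$. Differentiating the Gaussian density gives
$$\sum_p\langle o_p,\nabla V_p(a)\rangle=\frac1w\,\mathrm E\big[G^P\mathbf 1_{\mathcal E}\big].\tag{7}$$

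Set $x=\sqrt{8\ell}$ and $\tau=m^{-1/8}$. Let $f_p(\theta)=\max_{S\in U_\theta}\sigma(p\mid S)$, or zero if $U_\theta$ is empty. Then $\sum_pf_p\le t$. Call $p$ *popular* if $\Pr[P=p]>m^{-1/4}$. I bound the probabilities of four subevents of $\mathcal E$.

*First, $P$ is popular.* There are at most $m^{1/4}$ popular policies. Each has $V_p(a)\le34/\sqrt m$, so this subevent has probability at most $34m^{-1/4}$.

*Second, $P$ is not popular and $\sigma(P\mid S)>\tau$.* Let $g_p=\sigma(p\mid S)\mathbf 1\{\sigma(p\mid S)>\tau\}$ if $p$ is not popular, and $g_p=0$ otherwise. By Markov's inequality, $\Pr[g_p>0]\le m^{-1/8}$. When $S\in U_\theta$, we have $g_p\le f_p$. Lemma 5 bounds the probability of this subevent by $t^{-3}$.

*Third, $\sigma(P\mid S)\le\tau$ and $X^P>x$.* Set $\mu=xw$, so that $\mu^2=k/25$. Define
$$h_p=\sigma(p\mid S)\,\mathbf 1\{\sigma(p\mid S)\le\tau,\ X^p>x\},\qquad T=\sum_ph_p\,e^{\mu\xi^p-\mu^2/2}.$$
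Conditional on $(X,S)$, the coefficients $h_p$ are fixed. The exponential factors are independent, with mean one and variance at most $e^{\mu^2}$. Since $\sum_ph_p^2\le\tau$,
$$\mathrm E\Big|T-\sum_ph_p\Big|\le\sqrt{\tau e^{\mu^2}}\le m^{-1/25}.\tag{8}$$

On the other hand, suppose $S\in U_\theta$ and $h_p>0$. Then $h_p\le f_p(\theta)$, and (6) gives $\xi^p\le Z^p/\rho-x/w$. Recall that $Z$ is independent of $\theta$, and note that $\rho^{-2}-1=w^{-2}$. Hence
$$\mathrm E\big[T\,\mathbf 1\{S\in U_\theta\}\big]\le\sum_p\mathrm E[f_p]\ \mathrm E\big[e^{\mu Z^p/\rho-\mu x/w-\mu^2/2}\big]\le t\exp\Big(\frac{\mu^2}{2w^2}-\frac{\mu x}w\Big)=te^{-x^2/2}=t^{-3}.\tag{9}$$
The third subevent has probability at most $\mathrm E[\mathbf 1\{S\in U_\theta\}\sum_ph_p]$. By (8) and (9), this is at most $t^{-3}+m^{-1/25}$.

*Fourth, $\xi^p<-2\sqrt k$ for some $p$.* This has probability at most $me^{-2k}=1/m$.

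**Completing the bound.** Let $\mathcal B$ be the union of the four subevents. Since $k\ge10^7\ell$, their probabilities sum to at most $3t^{-3}$. On $\mathcal E\setminus\mathcal B$, we have $X^P\le x$ and $\xi^P\ge-2\sqrt k$. Using (6) and $\kappa\le1/w$,
$$G^P\le x+\frac{2\sqrt k}w=\big(\sqrt8+2\sqrt{200}\big)\sqrt\ell\le32\sqrt\ell.$$
The contribution of $\mathcal B$ satisfies
$$\mathrm E\big[G^P\mathbf 1_{\mathcal B}\big]\le2\sqrt k\,\Pr[\mathcal B]+\sum_p\mathrm E\big[G^p\mathbf 1\{G^p>2\sqrt k\}\big]\le\frac{6\sqrt k}{t^3}+\frac1m\le\frac1{2t}\le v(a).$$
Thus (7) is at most $33\sqrt\ell\,v(a)/w\le500\,\ell\,v(a)/\sqrt k$. The basis was arbitrary, so the lemma follows. □

### A.4 Proof of Lemma 4

For two variables with mean zero, the expected maximum is half their expected absolute difference. The agent's two responses differ in utility by $\pm1/2$ in every state. Therefore
$$4\mathcal{RC}^A_j(p,\pi)=\frac1j\,\mathrm E\Big|\sum_{i=1}^j\varsigma_i\Big|.$$
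This is at most $1/\sqrt j$ by Jensen's inequality. It is at least $1/\sqrt{2j}$ by Khintchine's inequality (Haagerup 1981). The same reasoning gives $\mathcal{RC}^P_j(\pi)\le1/\sqrt j$.

Declining the best vaccine has regret at least $\alpha$. If the policymaker offers it, an agent with regret at most $1/\sqrt j$ declines with probability at most $\min\{1,1/(\alpha\sqrt j)\}$. Since $2\gamma\le1$,
$$\mathrm{CK}-\mathrm{SR}_j\le\alpha^{2\gamma}\min\Big\{1,\frac1{\alpha\sqrt j}\Big\}\le\alpha^{2\gamma}\Big(\frac1{\alpha\sqrt j}\Big)^{2\gamma}=j^{-\gamma}.$$
This proves regularity and the first claim.

The second claim follows from $H\le\max_p\theta_p\le16H$ and
$$\tfrac13\min\{1,x\}\le\Phi(x)-\tfrac12\le x/\sqrt{2\pi}\qquad(x\ge0).$$
For the third, the hypothesis gives $\delta<d(\theta)$ and $e^\epsilon<\sqrt{2n}\,d(\theta)\le10H\le k^2$. □

### A.5 Proof of Theorem 3

**Upper bounds.** Assume $\sqrt n\ge k$, since otherwise there is nothing to prove. Use the score of section 4.1 with $j=\lceil\sqrt n/k\rceil\le n$, and set $\beta=\sqrt{n/j}\,/\lambda$. Note that $\lambda/\sqrt j=K^2j^{-\gamma}$. It suffices to bound each loss by $C\lambda/\sqrt j$.

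Let $q_p=e^{\beta L(p,\pi)}$ and $\hat q_p=e^{\beta L(p,\hat\pi)}$. Draw independent standard exponential variables $\eta_p$. Let $P$ maximize $\hat q_p/\eta_p$, and let $P^*$ maximize $q_p/\eta_p$. Then $P^*$ is independent of $S$ and has probabilities proportional to $q_p$. Since $k/\beta\le2\lambda/\sqrt j$, lemma 1 gives
$$\mathrm E\,L(P^*,\pi)\ge\mathrm{CK}(\pi)-3\lambda/\sqrt j.\tag{10}$$

Integrating over the exponential variables gives
$$\Pr[P=P^*=p\mid S]=\Big(\sum_{p'}\max\Big\{\frac{q_{p'}}{q_p},\frac{\hat q_{p'}}{\hat q_p}\Big\}\Big)^{-1}\ge\frac{\min\{q_p,\hat q_p\}}{\sum_{p'}\max\{q_{p'},\hat q_{p'}\}}.$$
It follows that $\Pr[P\ne P^*\mid S]\le\sum_p|\hat q_p-q_p|\big/\sum_pq_p$.

Let $T_p=\sqrt n\,|L(p,\hat\pi)-L(p,\pi)|/\lambda$. The third part of lemma 1 implies $\mathrm Ee^{T_p}\le C$. By convexity, $|\hat q_p/q_p-1|\le e^{T_p/\sqrt j}-1\le e^{T_p}/\sqrt j$. Therefore
$$\Pr[P\ne P^*]\le C/\sqrt j.\tag{11}$$

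For $\mathcal L^{\mathrm{fixed}}$, consider any agent satisfying (4). Since $P^*$ is independent of $S$, it would earn at least $\mathrm E\,L(P^*,\pi)-4\lambda K/\sqrt n$. Using $P$ instead loses at most $\Pr[P\ne P^*]$. The bound follows from (10) and (11).

For $\mathcal L^{\mathrm{prior}}$, hold $\eta$ fixed. This defines a deterministic strategy $\sigma_\eta$. Let $\delta=\Pr_\pi[P\ne P^*\mid\eta]$. If $\delta\le1/2$, the event $\{P=P^*\}$ shows that $\sigma_\eta$ is $(\ln2,\delta)$-private at $\pi$. Lemma 1 then gives
$$\mathrm{Val}(\sigma_\eta,\pi)\ge L(P^*,\pi)-8\lambda K/\sqrt n-2\lambda\delta.$$
If $\delta>1/2$, the same inequality holds because its right side is negative. Average over $\eta$ and the prior, using (10) and (11). Some value of $\eta$ has average loss at most $C\lambda/\sqrt j$.

**Lower bounds.** Take $t=k^2$. Use the experiment (2) with $a_p=-w\sqrt k$ for every $p$. Consider the vaccine environment with
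$$H=\frac{w\sqrt k}5=\frac k{100\sqrt{\ln k}}.$$
We have $\theta\in\Theta_H$ whenever $\max_pG_p\ge1.2\sqrt k$ and $\|G\|_\infty\le2.2\sqrt k$. This event has probability at least $1/2$, because $\Pr[G_p\ge1.2\sqrt k]\ge m^{-0.8}$ and $\Pr[|G_p|>2.2\sqrt k]\le2m^{-2}$. Let $\nu$ be the law of $\theta$ conditional on $\theta\in\Theta_H$.

Fix a strategy. Write $Q_\theta(p)=\Pr_{\pi_\theta}[P=p]$ and
$$y(\theta)=\Pr\nolimits_{\pi_\theta}\big[\theta_P>0,\ \sigma(P\mid S)\le tQ_\theta(P)\big].$$
Apply lemma 5 with $f_p=tQ_\theta(p)\mathbf 1\{\theta_p>0\}$ and $g_p=\sigma(p\mid S)$. This is allowed because $\Pr[\theta_p>0]\le m^{-1/2}$. It gives $\mathrm E\,y(\theta)\le t^{-3}$, and hence $\int y\,d\nu\le2t^{-3}\le1/4$.

For $\mathcal L^{\mathrm{prior}}$, consider any valid privacy parameters. By lemma 4, either the agent may always decline, or $e^\epsilon\le t$ and $\delta\le1/2$. In the latter case, $\sigma(\cdot\mid S)\le tQ_\theta$ on the privacy event. Hence $\mathrm{Val}(\sigma,\pi_\theta)\le\alpha^{2\gamma}(1/2+y(\theta))$.

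For $\mathcal L^{\mathrm{fixed}}$, let the agent accept $p$ exactly when $\theta_p>0$ and $\sigma(p\mid S)\le tQ_\theta(p)$. By Markov's inequality, her regret at a fixed policy is at most
$$d(\theta)/t\le7H/(k^2\sqrt n)\le1/\sqrt{2n}.$$
She therefore satisfies (4), and the policymaker earns $\alpha^{2\gamma}y(\theta)$.

In both cases, the average loss under $\nu$ is at least $\alpha^{2\gamma}/4$. The inequality $\alpha\ge\frac13\min\{1,H/\sqrt n\}$ completes the proof. □
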